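# Minimizing the total error of a linear separator: near-optimal $k$-set bounds on polynomial grids in every dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linearly inseparable; Classifiers; $k$-sets; Levels in arrangements; Entropy

**ABSTRACT**

The known exact algorithms for finding a hyperplane that minimizes the total distance to misclassified points search a level of an arrangement, so their speed is tied to the $k$-set problem. We prove that, for fixed $d\ge2$ and $\varepsilon>0$, any $n$ points of $\mathbb R^d$ with integer coordinates of absolute value at most $U$ have $O(n^{d-1}U^\varepsilon)$ $k$-sets. When $U$ is polynomial in $n$, this is the conjectured bound $O(n^{d-1+\varepsilon})$. For such points in general position, we find an optimal classifier in $O(n^{d-1+\varepsilon})$ time on a real RAM.

## 1. Introduction

Let $R$ and $B$ be linearly inseparable sets of red and blue points in $\mathbb R^d$, with $n$ points in all. The MinSum problem asks for an oriented hyperplane minimizing the sum of the Euclidean distances to the points on its wrong side. Aronov et al. [1] showed that an optimum is dual to a vertex of one particular level in an arrangement. Their bounds for $d=2,3$ come from bounds on the size of a level. For $d\ge4$ their worst-case bound is $O(n^d)$, and they ask for algorithms that depend less on the dimension.

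The obstacle is the $k$-set problem. A *$k$-set* is a subset of $k$ points that a hyperplane strictly separates from the rest. Erdős et al. [8] conjectured that $n$ points in the plane have $O(n^{1+\varepsilon})$ $k$-sets. The corresponding conjecture in $\mathbb R^d$ is $O(n^{d-1+\varepsilon})$, and Tóth [17] gave the lower bound $n^{d-1}e^{\Omega(\sqrt{\log n})}$.

Dey's planar bound $O(n^{4/3})$ [5] and the three-dimensional bound $O(n^{5/2})$ [16] have recently been lowered by unspecified powers of $n$ [12,20]. Sharir [15] saves $1/18$ in the exponent for $d=4$, and Rubin [14] saves about $d^{-4}$ in general. Even the bounds for dense sets [6] have exponents above $d-1$. For pseudolines the conjecture is false [21].

We prove the conjectured bound in every dimension for polynomially bounded integer coordinates. Throughout, $d$ is a constant.

**Theorem 1.** *Let $d\ge2$, $\varepsilon>0$ and $U\ge2$. For every $k$, a set of $n$ points of $\{-U,\dots,U\}^d$ has $O(n^{d-1}U^\varepsilon)$ $k$-sets. The constant depends only on $d$ and $\varepsilon$.*

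**Theorem 2.** *For such points in general position, MinSum can be solved deterministically in $O(n^{d-1}U^\varepsilon)$ time on a real RAM.*

The exponent $d-1$ in Theorem 1 is best possible, because points in general position have $\Theta(n^d)$ $k$-sets in total over all $k$.

**Table 1.** Summary of the bounds. The last column assumes integer coordinates of size $n^{O(1)}$, and the others do not. Here $c>0$ is an unspecified constant and * marks expected time.

| Dimension | $k$-sets, previously | MinSum time in [1] | Both, this paper |
|---|---|---|---|
| $d=2$ | $O(n^{4/3-c})$ | $O(n^{4/3})$* | $O(n^{1+\varepsilon})$ |
| $d=3$ | $O(n^{5/2-c})$ | $O(n^{5/2}\log^6n)$* | $O(n^{2+\varepsilon})$ |
| $d=4$ | $O(n^{4-1/18})$ | $O(n^4)$ | $O(n^{3+\varepsilon})$ |
| $d\ge5$ | $n^{d-\Omega(d^{-4})}$ | $O(n^d)$ | $O(n^{d-1+\varepsilon})$ |

The proof is an induction on $d$. From a counterexample we extract a random measure on hyperplanes, many of whose projections lose dimension, and we show that no such measure exists. We use Furstenberg's CP distributions [9], as developed by Hochman and Shmerkin [10]. The planar case of our projection theorem is due to Wu [19]; see also Orponen [13]. Its key step resembles the high entropy method of Einsiedler and Katok [7]. Affine rescaling of incident point-line pairs over many scales appears in Cohen et al. [4].

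**Outline of the paper.** Section 2 states the problem in a form suited to induction and solves it on the line. Section 3 develops the geometry of the inductive step, and Section 4 proves the projection theorem. Sections 5 and 6 prove Theorems 1 and 2. Logarithms are binary, $H$ is entropy and $I$ is mutual information.

## 2. One dimension

We work in the dual space. Put $m=d-1$ and write points as $s=(t,h)\in\mathbb R^m\times\mathbb R$. The $h$-direction is *vertical*, and $\pi(s)=t$.

Let $\mathcal F$ be a finite family of affine functions, with repetitions allowed. The *level* of $s$ is the number of $p\in\mathcal F$ with $p(s)>0$. Let $D_\alpha(s,s')$ count the functions for which $p(s)/p(s')$ is undefined or outside $[2^{-\alpha},2^\alpha]$. This quantity is symmetric, and
$$D_{\alpha+\alpha'}(s,s'')\le D_\alpha(s,s')+D_{\alpha'}(s',s'').$$
A set is *$w$-separated* if $D_1>4w$ for each pair of its points. A point is *$(w,\delta)$-thick* if fewer than $w$ functions vanish within distance $\delta$ of it.

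For integers $1\le w\le n$ and $0<\delta\le1/2$, an *instance* consists of:

* $n$ functions with $\partial p/\partial h\ge\delta|\nabla p|>0$;
* a $w$-separated set $S$ of $(w,\delta)$-thick points in the unit ball, called *sites*. No function vanishes at a site, and the levels of the sites differ by at most $w$.

Let $\gamma_d$ be the least $\gamma\ge0$ such that, for every $\lambda>0$, all instances in $\mathbb R^d$ satisfy
$$|S|=O_\lambda\big((n/w)^{\gamma+\lambda}\delta^{-\lambda}\big).$$
Our goal is $\gamma_d\le d-1$.

**Observation 3.** $\gamma_1=0$.

Indeed, at most $w$ functions vanish between the two extreme sites. Suppose that the distances from $s$ and $s'$ to each extreme agree within a factor 2. Then only these functions contribute to $D_1(s,s')$, so $s=s'$. Distinct sites are also more than $\delta$ apart, since otherwise $D_1\le2w$. Hence $|S|=O(\log(2/\delta))$.

The next bound ignores levels and shows that $\gamma_d\le d$.

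**Lemma 4.** *With respect to $N$ functions, a $w$-separated set of $(w,\delta)$-thick points in a unit ball of an $e$-flat has size $O\big((1+N\log(2/\delta)/w)^e\big)$.*

**Proof.** Normalize $|\nabla p|=1$. Functions with $|p|>4$ somewhere on the ball do not contribute to $D_1$. For each of the others, draw the hyperplanes $p=\pm2^l$ with $\delta/2\le2^l\le4$. Any two of our points are separated by more than $2w$ of these $O(N\log(2/\delta))$ hyperplanes. Now apply the cutting lemma [3]. □

We shall also use a variant of Macbeath's regions [11]. For a site $s$ and an integer $u\ge1$, let
$$K_u(s)=\operatorname{conv}\{v:\ |v|\le1,\ \text{fewer than $u$ functions have }|\nabla p\cdot v|\ge|p(s)|\}.$$
All our ellipsoids are centered at the origin. For an ellipsoid $E$, let $\mathcal F(z,E)$ consist of the functions with $\max_{v\in E}|\nabla p\cdot v|>|p(z)|/20$. Every other function keeps its sign on $z+4E$ and varies there by a factor less than 2.

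**Observation 5.** *Let $\alpha\ge1$ be a constant.*

(i) *All but $du$ functions satisfy $|\nabla p\cdot v|\le2d|p(s)|$ for all $v\in K_u(s)$.*

(ii) *If $D_\alpha(s,s')\le u'$, then $K_u(s)\subset2^\alpha K_{u+u'}(s')$.*

(iii) *Let $s^*$ be a site, and let $X$ be a set of sites with $D_\alpha(\cdot,s^*)\le u$. There is an ellipsoid $E\subset K_{2u}(s^*)\subset O(1)E$ with $|\mathcal F(z,E)|=O(u)$ for all $z\in X$. Moreover, $X$ splits into $O(1)$ parts $X'$ with $X'-X'\subset E$.*

**Proof.** For (i), choose $d$ generators of $K_u(s)$ whose determinant is at least half the supremum. By Cramer's rule, all of $K_u(s)$ has coordinates in $[-2,2]$ in this basis. Part (ii) follows from the definition. For (iii), take a small constant multiple of the John ellipsoid of $K_{2u}(s^*)$. Apply (i), and note that $X\subset s^*+2^{\alpha+1}K_{2u}(s^*)$. □

## 3. From one to higher dimensions

Fix an instance whose functions are in general position, and an integer $r\ge12d$. Put $J=\lceil\log_r(n/w)\rceil$ and $w_j=wr^{J-j}$. Implied constants do not depend on $r$ unless we say so.

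### 3.1. A tree of cells

We partition the sites recursively into *cells*. A cell $C$ at depth $j$ has a base site $z(C)$ and an ellipsoid $E(C)\supset C-C$, such that $\mathcal F(C):=\mathcal F(z(C),E(C))$ has size $O(w_j)$. The *frame* of $C$ is the Euclidean structure with unit ball $z(C)+E(C)$. The root is $S$, with the ball of radius 2.

For $s\in C$, let $\Delta_j(s)$ be the least positive integer $\Delta$ such that $s$ is $(w_{j+1},2^{-\Delta})$-thick in the frame of $C$. Scan the sites of $C$ by increasing $\Delta_j$. Assign a site to an earlier center if $D_1\le4w_{j+1}$ between them, and otherwise make it a new center. Split each resulting group by Observation 5(iii). The parts are the children of $C$. Cells at depth $J$ are single sites.

Let $C_j$ be the cell at depth $j$ containing $s$, and write $E_j=E(C_j)$. By Observation 5(ii), $K_{w_j}(s)\subset O(1)E_j$ and $E_j\subset2K_{12w_j}(s)$. Consequently
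$$\Omega(2^{-\Delta_j})E_j\subset E_{j+1}\subset O(1)E_j.\tag{1}$$
For $j\le J-2$, Observation 5(i) gives
$$\Delta_j\le O(1)+\log\big(\operatorname{vol}K_{w_{j-1}}(s)/\operatorname{vol}K_{w_{j+2}}(s)\big).$$
These bodies lie between the balls of radii $\delta$ and 1. Also $\Delta_{J-1}\le O(1)+\log(1/\delta)$. Telescoping yields
$$\sum_j\Delta_j(s)=O(J+\log(1/\delta)).\tag{2}$$
This is where the bound on the coordinates enters.

**Lemma 6.** *Let $C$ have depth $j$, and let $z$ be any point. Only $O(\Delta^d)$ children of $C$ contain a site $s$ with $\Delta_j(s)\le\Delta$ and $D_{O(1)}(s,z)=O(w_{j+1})$.*

**Proof.** The centers of these children are $w_{j+1}$-separated. By the scanning order, they are $(w_{j+1},2^{-\Delta})$-thick in the frame of $C$. Observation 5(iii) splits them into $O(1)$ parts, in each of which only $O(w_{j+1})$ functions contribute to $D_1$. Apply Lemma 4 to each part. □

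### 3.2. Cells near a flat

A child $C'$ of a depth-$j$ cell $C$ is *$\Delta$-near* a flat $\Pi$ if it contains a site $s$ with $\Delta_j(s)\le\Delta$ such that $s+(E(C')\cap E(C))$ meets $\Pi$.

**Lemma 7.** *Let $\Pi$ have dimension $e\ge1$, and work in the frame of $C$.*

(a) *At most $O(r^e\Delta^{2d})$ children are $\Delta$-near $\Pi$.*

(b) *Suppose that some unit vector $v$ parallel to $\Pi$ satisfies $\nabla p\cdot v\ge-2^{-\Delta-6}|\nabla p|$ for all but $w_{j+1}$ functions of $\mathcal F(C)$. Then their number is $O_\lambda(r^{\gamma_e+\lambda}2^{\lambda\Delta})$ for every $\lambda>0$. This applies, in particular, if $\Pi$ contains a vertical line.*

**Proof.** For each such child, choose $s$ and a point $z\in\Pi$ as in the definition. Then $D_1(s,z)=O(w_{j+1})$. Hence all but $O(w_{j+1})$ functions satisfy $|p(z)|>2^{-\Delta-1}|\nabla p|$, and the levels of the points $z$ differ by $O(w_{j+1})$. Only $\mathcal F(C)$ contributes to their level differences and to their mutual values of $D_1$. Let $u$ be a large constant multiple of $w_{j+1}$.

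For (a), a maximal $u$-separated subset of the points $z$ has size $O((r\Delta)^e)$, by Lemma 4. Apply Lemma 6 to each of its points.

For (b), discard the exceptional functions, and replace each remaining $p\in\mathcal F(C)$ by
$$\tilde p=p+2^{-\Delta-5}|\nabla p|\,\langle v,\ \cdot-z(C)\rangle.$$
Now $\nabla\tilde p\cdot v=\Omega(2^{-\Delta})|\nabla\tilde p|$. At each $z$, all but $O(w_{j+1})$ values change by at most an eighth of their size. Perturb slightly so that no $\tilde p$ vanishes at any $z$.

A maximal $u$-separated subset for the new functions either is a single point or, after rescaling, forms an instance in $\Pi$. This instance has vertical direction $v$, it has $O(w_j)$ functions, and its other parameters are $u$ and $\Omega(2^{-\Delta})$. Two points with $D_1\le4u$ for the new functions have $D_2=O(w_{j+1})$ for the old ones. The definition of $\gamma_e$ and Lemma 6 finish the proof. □

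### 3.3. Central hyperplanes

Call a linear functional $\xi$ *$\Delta$-central in $C$* if the hypothesis of Lemma 7(b) fails for hyperplanes parallel to $\ker\xi$. We show that one functional cannot be central in too many cells.

We use Lovász's lemma [2,18] in its dual form. Take $N$ functions in general position that increase with $h$, a generic $\xi$, and any $k$. Then only $O(N^{d-1})$ $d$-tuples have their common zero at level $k$ and have $\xi$ in the cone of their gradients.

**Lemma 8.** *For every $\Delta$ there is a $\Lambda$ with the following property. Fix a cell $C_i$, a functional $\xi$ increasing with $h$, integers $g\ge1$ and $j\ge i+g$, and values $\Delta_i,\dots,\Delta_j$ with $\Delta_j=\Delta$. Consider the descendants $C_j$ such that:*

* *$C_j$ contains a site $s$ with these values of $\Delta_l(s)$;*
* *$\Lambda E_j\subset E_l$ for $i\le l\le j-g$;*
* *some $\Delta$-central functional $\xi'$ satisfies $|\xi-\xi'|<|\xi'|/\Lambda$ in the frame of $C_j$.*

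*Their number is at most $A\,r^{m(j-i)}\prod_{i\le l<j}O(\Delta_l^d)$, where $A$ depends only on $r$, $g$ and $\Delta_{j-g},\dots,\Delta_j$.*

**Proof.** We may take $\xi$ generic. Work in the frame of one such $C_j$. Write $n_p=\nabla p/|\nabla p|$, and let $e$ be the upward unit vector. Let $\mathcal P$ consist of the functions vanishing within a large constant distance of $s$. For large $\Lambda$ we have $\mathcal F(C_j)\subset\mathcal P\subset\mathcal F(C_{j-g})$. Below, $\vartheta$ and $\vartheta'$ are small positive numbers depending only on $\Delta$.

By centrality, each unit $v\in\ker\xi$ has $n_p\cdot v<-\vartheta$ for more than $w_{j+1}$ members of $\mathcal P$.

Also, more than $w_{j+1}$ members have $n_p\cdot e>\vartheta$. Indeed, a constant multiple $v$ of $e$ lies outside $K_{2w_{j+1}}(s)$, and it lies in the original unit ball when $\Lambda$ is large. So at least $2w_{j+1}$ functions have $|\nabla p\cdot v|\ge|p(s)|$, and more than half of them have $|p(s)|>2^{-\Delta}|\nabla p|$.

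Now let $v$ be any unit vector with $\xi(v)\le0$. Write $v=v_0-\mu e$ with $v_0\in\ker\xi$ and $\mu\ge0$, and recall that $n_p\cdot e\ge0$ for all $p$. Use the first fact if $|v_0|\ge\vartheta/4$, and the second otherwise. In either case, more than $w_{j+1}$ members of $\mathcal P$ have $n_p\cdot v<-2\vartheta'$.

*Claim.* Suppose that a finite set of unit vectors contains, for each such $v$, a member with $n\cdot v\le-\vartheta'$. Then $\xi$ lies in the cone of $d$ members whose determinant is bounded away from zero in terms of $\vartheta'$.

If not, rotate and rescale to fix $\xi$, and take a Hausdorff limit of counterexamples. Then $\xi$ is interior to the cone of finitely many limit vectors. Triangulate this cone using these vectors as rays. Moving the rays to nearby members of a counterexample gives a piecewise linear map that is close to the identity around $\xi$. By Brouwer's theorem its image contains $\xi$. The determinants of the full-dimensional cones stay away from zero, a contradiction.

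A random sample of $\mathcal P$, of size depending only on $r,g,\Delta$, satisfies the hypothesis of the claim with probability at least $1/2$. To see this, check a finite net of vectors $v$. Hence $\Omega_{r,g,\Delta}(w_j^d)$ tuples of $\mathcal P$ satisfy its conclusion. Choose $\Lambda$, in terms of $\Delta$ alone, so that their common zeros lie in $s+\Lambda E_j$.

Each such zero $z$ has $D_1(z,s)=O(w_l)$ for $i\le l\le j-g$. Its tuple belongs to $\mathcal F(C_i)$, and its level in $\mathcal F(C_i)$ lies in a fixed interval of length $O(w_{j-g})$. By Lovász's lemma there are $O(w_{j-g}w_i^m)$ such tuples in all.

Finally, a tuple is counted for few cells $C_j$. Lemma 6 leaves $O(\Delta_l^d)$ choices at each step down to depth $j-g$, and Lemma 7(a) bounds the last $g$ steps. Dividing by $w_j^d$ gives the result. □

## 4. A projection theorem

Represent a point $x\in[0,1]^d$ by its sequence of binary digits, each in $\{0,1\}^d$. Let $x_M$ denote the first $M$ digits. A *CP distribution* is the law of a pair $(\nu,x)$, where $\nu$ is a random probability measure on digit sequences and $x$ is drawn from $\nu$. The law must be invariant under *zooming*, which conditions $\nu$ on the first digit of $x$ and then deletes that digit. The ergodic components of a CP distribution are CP distributions [9].

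Let $[y]_M$ be the dyadic cube of side $2^{-M}$ containing $y$. For a linear map $\tau$, put
$$\dim\tau=\lim_{M\to\infty}\tfrac1MH([\tau(x)]_M\mid\nu).$$
The limit exists, and it obeys Furstenberg's dimension conservation formula
$$\dim\mathrm{id}-\dim\tau=H(x_1\mid\nu,\tau(x)).\tag{3}$$
To verify this, note that $H(x_M\mid\nu)=MH(x_1\mid\nu)$, and expand $H(x_M\mid\nu,[\tau(x)]_M)$ digit by digit. After zooming, the term of index $a$ is the entropy of $x_1$ given $\nu$ and a cell of diameter $O(2^{a-M})$ containing $\tau(x)$. As $M-a\to\infty$ it tends to the right side of (3). This is because the conditional law of $x_1$ can be approximated in $L^1$ by functions that are Lipschitz in $\tau(x)$.

**Theorem 9.** *For an ergodic CP distribution, the linear functionals $\tau$ with $\dim\tau<\min(1,\dim\mathrm{id})$ lie in countably many proper subspaces of the dual space.*

**Proof.** Fix such a $\tau$. Let $V$ be the direction space of the affine hull of the conditional law of $x$ given $(\nu,\tau(x))$. Zooming can only shrink $V$, so invariance and ergodicity make $V$ almost surely constant.

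Let $y_V$ be the projection of $x$ to $V^\perp$. Given $\nu$, it carries the same information as $\tau(x)$. By (3), $\dim y_V=\dim\tau$. Thus $V\subset\ker\tau$ is nonzero, $\dim y_V<1$, and the law of $x$ given $(\nu,y_V)$ almost surely has positive definite covariance on $V$. It suffices to show that only countably many subspaces have these last three properties.

Suppose not. We choose parameters in order, each time keeping an uncountable family of subspaces for which the same choice works.

1. Fix the dimension of $V$ and a bound $\dim y_V\le1-\varepsilon_0$. Take $k\gg1/\varepsilon_0$.
2. Fix $\zeta>0$ such that the covariance above is at least $\zeta^2$ on $V$ with probability at least $1-1/k$.
3. Take $M$ very large in terms of $k$ and $\zeta$.
4. Fix $\ell$ such that the law of $x_M$ given $(\nu,y_V)$ is within $1/M$, in mean total variation, of a function of $(\nu,y_V)$ that is $\ell$-Lipschitz in $y_V$.

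An uncountable family contains distinct members $V,V'$ that are as close as we wish. Write $V'=\{u+\rho Tu:u\in V\}$, where $T:V\to V^\perp$ has norm 1 and $\rho>0$ is tiny. Write $x=(u,y)\in V\times V^\perp$. Then $y'=y-\rho Tu$ is related to $y_{V'}$ by a linear isomorphism of bounded distortion.

Let $G$ be the cube containing $y$ in a randomly shifted grid of side $\sqrt\rho$. It also contains $y'$, except with probability $O(\sqrt\rho)$. The Lipschitz functions of step 4 are almost constant on $G$. So, given $(\nu,G)$, the digits $x_M$ are almost independent of $y$, and also almost independent of $y'$. Both errors are $O(1/M)$ in mean total variation.

Let $\mu$ and $\mu'$ be the laws of $y$ and $y'$ given $(\nu,G)$, convolved with the uniform measure on a cube of side $2^{-M/2}\rho$. The digits $x_M$ determine $u$ within $O(2^{-M})$. Hence the translate of $\mu$ by $-\rho Tu$ is within $O(1/M)$ of $\mu'$, in mean total variation.

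Outside probability $2/k$, the variance of $Tu$ given $(\nu,G)$ is at least $\zeta^2/2$. Two independent draws of $Tu$ then differ by at least $\zeta/2$ with probability $\Omega(\zeta^2)$. Compare the two corresponding translates of $\mu$. Outside probability $3/k$, we obtain a vector $v$ with $\zeta\rho/2\le|v|=O(\rho)$ whose translation changes $\mu$ by $o(1)$ in total variation, as $M\to\infty$.

So $\mu$ is close to the average of its translates by $lv$, for $0\le l<2^k\rho/|v|$. This average is a mixture of uniform measures on progressions of length about $2^k\rho$ and step $O(\rho)$. Put $a=\lceil\log(1/\rho)\rceil$. Conditional entropy is concave, and the smoothing changes it by $O(1)$. Therefore
$$H([y]_a\mid[y]_{a-k},\nu)\ge k-O(1).$$
The same bound holds with $a+l$ in place of $a$, for every $l\ge0$: condition on $x_l$ and zoom. Summing over multiples $l$ of $k$ gives $\dim y_V\ge1-O(1/k)$, a contradiction. □

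## 5. Higher dimensions: counting $k$-sets

Assume that $\gamma_{d-1}\le m-1$, and suppose for a contradiction that $\gamma_d=m+4\sigma$ with $\sigma>0$. Put $\eta_0=\sigma^2/(100d)$. For some $\lambda>0$ there is a sequence of instances with
$$|S|\,(n/w)^{\eta_0-\gamma_d}\delta^\lambda\to\infty.$$
By Lemma 4, $n/w\to\infty$ and $\log(1/\delta)\le\Gamma\log(n/w)$ for a constant $\Gamma\ge1$. After halving $\delta$, we may perturb the functions into general position.

Choose $\eta$ very small in terms of $\sigma$ and $\Gamma$, and then choose $r$ very large. Put $L=\log r$ and
$$\varepsilon_j=\eta(L+\Delta_j/\Gamma).$$
The factors in Lemmas 6 and 7 other than $r^e$ and $r^{\gamma_e}$ are then at most $2^{\varepsilon_j}$, with room to spare for constants. By (2), the average of $\Delta_j$ over $j$ is $O(\Gamma L)$, and that of $\varepsilon_j$ is $O(\eta L)$.

### 5.1. A random site and a nearby hyperplane

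A *sample* is a random pair $(s,q)$. The site $s$ is uniform in $S$. The function $q$ is uniform among the $w$ functions with the smallest ratio $|p(s)|/\sup_{v\in K_w(s)}|\nabla p\cdot v|$. Thus
$$I(s;q)\le\log(n/w).\tag{4}$$
Unless $K_w(s)$ is the whole unit ball,
$$q\text{ vanishes somewhere in }s+O(1)E_j,\quad\text{for every }j.\tag{5}$$
We use (5) only when some $E_j$ is very small, which excludes the exception.

Normalize $q$ to have $\partial q/\partial h=1$. Attach the following data to step $j$:

* $\Delta_j=\Delta_j(s)$;
* the largest integers $\kappa_j$ and $\chi_j$ with $E_{j+1}\subset2^{-\kappa_j}E_j$ and $\pi E_{j+1}\subset2^{-\chi_j}\pi E_j$;
* the increment $c_{j+1}-c_j$, where $c_j=\lfloor-\log\max_{v\in E_j}|\nabla q\cdot v|\rfloor$;
* whether $j$ is *central*, meaning that $\nabla q$ is $\Delta_j$-central in $C_j$.

By (1), these numbers lie between $-O(1)$ and $\Delta_j+O(1)$.

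For each cell, fix coordinates on $\mathbb R^m$ in which $\pi(z(C)+E(C))$ is the unit ball. The hyperplane $q=0$ is the graph of an affine function of $t$. Let $Q_j^a$ be the dyadic cube of side $2^{-a-c_j}$ containing the coefficient vector of that function, in the coordinates of $C_j$.

Pass to a subsequence of instances along which, for every $a$, the average over $j$ of
$$H(C_{j+1}\mid C_j,Q_{j-a}^a,\dots,Q_j^a)$$
converges. Call the limit $\Phi(a)$. It is nonincreasing in $a$. Since $C_j$ and $q$ determine all these cubes, (4) gives $\Phi(a)\ge(\gamma_d-1-\eta_0)L$. Fix $a_0$ with $\Phi(a_0)\le\inf\Phi+\eta L$, and add two more integers to the data of step $j$:
$$\beta_j=\lceil-\log\Pr(C_{j+1}\mid C_j)\rceil,\qquad\varphi_j=\lceil-\log\Pr(C_{j+1}\mid C_j,Q^{a_0}_{j-a_0},\dots,Q^{a_0}_j)\rceil.$$

### 5.2. Making the data deterministic

Take a large $A$, an instance far enough along the sequence, and a uniformly placed block of $A$ steps, starting at $i_0$. Let $Z$ be the data of the block. Its entries have average size $O(\Gamma L)$. So, on average over $i_0$,
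$$H(Z)=O(A\log(\Gamma L))\le\eta LA.$$
Condition the sample on the value of $Z$. For the conditioned law, define
$$b_j=\lfloor H(C_{j+1}\mid C_j)\rfloor,\qquad f_j=\lfloor H(C_{j+1}\mid C_j,Q_{i_0}^A,\dots,Q_j^A)\rfloor.$$
Under this law a cell $C_j$ has at most $2^{\beta_j}$ children. At most $2^{\varphi_j}$ remain once $Q^{a_0}_{j-a_0},\dots,Q_j^{a_0}$ are given. Hence, after the first $a_0$ steps of the block, both terms of
$$e_j=(\beta_j-b_j)+(\varphi_j-f_j)$$
are nonnegative.

By the chain rule, conditioning on $Z$ lowers each of the two sums of entropies by at most $H(Z)$. Average over $i_0$, $Z$ and $j$. The mean of $e_j$ is $O(\eta L)$. The means of $b_j$ and $f_j+L$ are at least $(\gamma_d-\eta_0-O(\eta))L$.

Lemma 7 gives
$$b_j\le\gamma_dL+\varepsilon_j,\qquad b_j\le\kappa_j+mL+\varepsilon_j,\qquad b_j\le\chi_j+(m-1)L+\varepsilon_j.\tag{6}$$
The first inequality is part (b) with $\Pi=\mathbb R^d$. For the second, $E_{j+1}\cap E_j$ has diameter $\Omega(2^{-\kappa_j})$ in the frame of $C_j$. So every child is $\Delta_j$-near one of $O(2^{\kappa_j})$ grid hyperplanes, and part (a) applies. For the third, use $O(2^{\chi_j})$ vertical hyperplanes, part (b) and the induction hypothesis.

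Now view the integer data, together with $b_j,f_j,e_j$, from a uniformly random step of the block, and let $A\to\infty$. A subsequence converges in law to a stationary two-sided process. The upper bounds on means survive by Fatou's lemma. The lower bounds survive because $0\le f_j\le b_j\le dL+O(\log2\Delta_j)$ gives uniform integrability.

Let a bar denote the mean in an ergodic component. The first inequality of (6) shows that $\bar b<(\gamma_d-\sigma)L$ with probability at most $2\eta_0/\sigma$. Since $\bar f\le dL+\bar\varepsilon$, we have $\bar f\ge(m-1+2\sigma)L$ with probability at least $\sigma/d$. By Markov's inequality, a set of components of positive measure satisfies
$$\bar b\ge(m+3\sigma)L,\quad\bar f\ge(m-1+2\sigma)L,\quad\bar e+\bar\varepsilon=O(\eta L/\sigma),\quad\bar\Delta=O(\Gamma L/\sigma).\tag{7}$$
By (6), $\bar\kappa>0$ and $\bar\chi\ge L$.

Fix a typical sequence of a typical such component. Each finite window of it occurs in arbitrarily long blocks. A *model* is a conditioned sample whose data agree with our sequence on a long window, with the steps renumbered accordingly. The window and $A$ are always taken as large as needed.

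**Lemma 10.** *Central steps have positive density. After shifting the sequence so that step 0 is central, the following hold.*

(a) *Given $C_0$, both $c_0$ and $Q_0^0$ range over sets whose size is bounded independently of the model.*

(b) *There are a constant $\Lambda$ and a set of steps $j$ of positive density with this property. Let $j-i$ be large, and fix $C_i$ and a functional $\xi$ increasing with $h$. The samples with $\max_{E_j}|\nabla q-\xi|\le2^{-c_j}/\Lambda$ occupy at most $\Lambda\prod_{i\le l<j}2^{mL+\varepsilon_l}$ cells $C_j$.*

(c) *The mean $\bar c$ of $c_{j+1}-c_j$ satisfies $\bar\chi\le\bar c=O(\Gamma L/\sigma)$. Moreover, $\theta:=(\bar b-\bar f)/\bar c\le1-\sigma/4$.*

**Proof.** Suppose that $j$ is not central. Fix $C_j$, $Q_j^A$ and one compatible $q$. By (5) and $\bar\kappa>0$, all compatible sites are arbitrarily close to the hyperplane $q=0$ in the frame of $C_j$. Lemma 7(b) gives $f_j\le(m-1)L+\varepsilon_j$. So (7) forces a positive density of central steps.

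At a central step, $\nabla q$ is not nearly orthogonal to the upward unit vector $e$. Otherwise a unit vector of $\ker\nabla q$ close to $e$ would satisfy the hypothesis of Lemma 7(b). So the vertical extent of $E_0$ determines $c_0$ within $O(\Delta_0)$. Together with (5), this gives (a).

Since $\bar\kappa>0$, each central $j$ has a finite $g$ for which the inclusions in Lemma 8 hold for all $l\le j-g$. The constants of that lemma are bounded on a set of central steps of positive density. This gives (b).

Suppose that $\bar c<\bar\chi$. Fix $C_0$, and let $\xi$ be the gradient of one sample in it. The difference $\nabla q-\xi$ depends only on $t$, so it shrinks on $E_j$ at rate at least $\bar\chi$. For large $j$, every sample in $C_0$ then meets the condition in (b). Thus $\bar b\le mL+\bar\varepsilon$, contrary to (7). The upper bound on $\bar c$ follows from (1). Finally, (6) and (7) give $\bar\chi\ge\bar b-\bar f+\sigma L$ and $\bar b-\bar f\le3L$. □

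### 5.3. The limiting measure

From now on all probabilities are conditioned on $C_0$. Write $Q_a=Q_0^a$ and $\hat c_j=c_j-c_0$. Let $j(a)$ be the first $j\ge0$ with $\hat c_j\ge a$. For $0\le i\le j$, the definition of $f_l$ gives
$$H(C_j\mid C_i,Q_a)\ge\sum_{i\le l<j}f_l.\tag{8}$$
Conversely, if $j\le j(a-a_0)$, then
$$\log\#\{C_j\text{ compatible with }C_i,Q_a\}\le\sum_{i\le l<j}(f_l+e_l+O(1))+\text{const}.\tag{9}$$
Here "const" depends only on $a_0$ and our sequence. Indeed, $\pi E_l\subset\pi E_0$ for all but finitely many $l\ge0$. For such $l<j$, the pair $(C_l,Q_a)$ leaves $O(1)$ possibilities for $Q_l^{a_0}$. We then use the bound $2^{\varphi_l}$ on the number of children.

Let $\nu_a$ be the conditional law, given $Q_a$, of the position of the coefficient vector inside $Q_a$, rescaled to $[0,1]^d$. Let $\Theta_a$ be the conditional law of $t=\pi(s)$, in the coordinates of $C_0$. For $i\to\infty$, take a model on a window containing $[-3i,3i]$, and choose $a$ uniformly in $[0,\hat c_i)$. Let $(\nu,\Theta)$ be a subsequential limit in law of $(\nu_a,\Theta_a)$.

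Increasing $a$ by one zooms $\nu_a$. The measures $\Theta_a$ form a martingale, so their increments vanish on average. Thus, given $\Theta$, the limit defines a CP distribution. Choose an ergodic component at random, draw $t$ from $\Theta$, and let $\tau_t$ be the functional that evaluates an affine function at $t$.

**Lemma 11.** *The limit has the following properties.*

(a) *The supremum of the $\Theta$-masses of finite unions of hyperplanes of $\mathbb R^m$ has expectation $O(\eta/\sigma^2)$.*

(b) $\mathbb E(\dim\mathrm{id}-\dim\tau_t)=\Omega(\sigma^3/\Gamma^2)$.

(c) $\Pr(\dim\tau_t=1)=O(\eta/\sigma^2)$.

**Proof.** (a) Fix $\ell$, then a large $j$, and then a sufficiently small $\zeta$. Suppose that with probability $p$ the point $t$ is within $\zeta$ of one of $\ell$ hyperplanes determined by $Q_a$. Apply Lemma 7(b) at each step to the vertical hyperplanes over them. On this event, $C_j$ takes at most $\ell\prod_{l<j}2^{(m-1)L+\varepsilon_l}$ values. Off the event we use (9). Comparison with (8) gives
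$$p\,(\bar f-(m-1)L-\bar\varepsilon)\le\bar e+O(1)+o_j(1).$$
The largest mass of such an open neighborhood is lower semicontinuous in $\Theta$, so the bound passes to the limit. Now use (7), and let $\ell\to\infty$.

For (b) and (c), fix $M$. Let $T=[t]_M$. Let $Y$ be the value of $\tau_t$ at the rescaled coefficient vector, computed from the corners of $T$ and $Q_{a+M}$ and rounded to $M$ binary places. We have
$$\sum_aI(Q_{a+M};T\mid Q_a)=O(M^2).$$
So, for most $a$, the cubes $T$ and $Q_{a+M}$ are asymptotically independent given $Q_a$. Entropies at scale $2^{-M}$ therefore pass to the limit, with errors $O(1)$ from rounding.

By (5), the cell $C_j$ determines the height of $q=0$ over $\pi z(C_j)$ within $O(2^{-c_j})$. Hence, for large $j$,
$$(T,Y)\text{ has }O(1)\text{ possible values given }(Q_a,C_j),\quad\text{if }\hat c_j\ge a+M.\tag{10}$$

(b) We must bound the average of $H(Q_{a+M}\mid Q_a,T,Y)/M$ from below. By (10), for all but $M$ values of $a$ this entropy is at least $H(Q_{a+M}\mid Q_a,C_i)-O(1)$. By the chain rule, it suffices to bound $H(Q_{\hat c_i}\mid Q_0,C_i)/\hat c_i$ from below.

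Choose $j=(1+\bar\chi/\bar c+o(1))\,i$ as in Lemma 10(b). Take two samples with the same $Q_{\hat c_i}$. On $E_j$ their gradients differ by at most $2^{-c_i-\bar\chi j+o(i)}$. This is much smaller than $2^{-c_j}=2^{-c_i-\bar\chi i+o(i)}$. Lemma 10(a,b) now gives
$$H(Q_{\hat c_i}\mid Q_0,C_i)\ge H(C_j\mid C_i)-H(C_j\mid C_i,Q_{\hat c_i})-\text{const}\ge(j-i)(\bar b-mL-\bar\varepsilon)-o(i).$$
After division by $\hat c_i$, the limit is at least $2\sigma L\bar\chi/\bar c^{\,2}=\Omega(\sigma^3/\Gamma^2)$.

(c) Write $X\lesssim X'$ if the mean of $(X-X')_+$, averaged over $a$, is at most $O(\eta/\sigma)M+o(M)$. Here we let $i\to\infty$ first and then $M\to\infty$. We use two standard facts. If a variable has at most $2^k$ values, the excess of its information $-\log\Pr$ over $k$ has mean $O(1)$. The negative part of a log-likelihood ratio, under the law in its numerator, also has mean $O(1)$.

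Put $j_1=j(a-a_0)$ and $j_2=j(a+M)$. First,
$$I(Q_{a+M};C_{j_1}\mid Q_a)\lesssim0.\tag{11}$$
To prove this, take a progression $u_1,\dots,u_N$ of scales with step $M$, and put $i_k=j(u_k-a_0)$. By the chain rule,
$$\sum_{k<N}I(Q_{u_{k+1}};C_{i_k}\mid Q_{u_k})=\sum_{k<N}I(Q_{u_N};C_{i_k}\mid Q_{u_k},C_{i_{k-1}}),$$
where the first term on the right is conditioned on $C_0$. By (8) and (9), the $k$th term on the right is at most $\sum_{i_{k-1}\le l<i_k}(e_l+O(1))+\text{const}$. Since $\bar c\ge L$, (11) follows from (7).

Let $W$ be the $\nu_a$-mass of the subcubes that give the observed $Y$ for the observed $T$. Put $G=(Q_a,C_{j_1},T)$. Then
$$\begin{aligned}-\log W&\lesssim-\log\Pr(Y\mid G)\\&\lesssim-\log\Pr(C_{j_2}\mid G)+\log\Pr(C_{j_2}\mid G,Y)\\&\lesssim\sum_{j_1\le l<j_2}b_l+\log\Pr(C_{j_2}\mid G,Q_{a+M+a_0})\\&\lesssim\sum_{j_1\le l<j_2}(b_l-f_l).\end{aligned}$$
The first line follows from (11) by data processing, since $C_{j_1}$ leaves $O(1)$ values for $T$ when $a$ is large. The second is Bayes' rule together with (10). The third uses the bound $2^{\beta_l}$ on the number of children, and the fact that $G$ and $Q_{a+M+a_0}$ determine $Y$. The fourth holds because the entropy (8) nearly attains the support bound (9).

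By the ergodic theorem, the last sum is at most $\theta M+o(M)$ for all but an $o(1)$ fraction of the scales $a$. At every scale, $\mathbb E(-\log W)\le M+O(1)+o(1)$ on average over the exceptional set, by the asymptotic independence above. Hence $-\log W\lesssim\theta M$. Average over the digits and then over each ergodic component. Jensen's inequality gives
$$\mathbb E(\dim\tau_t-\theta)_+=O(\eta/\sigma).$$
Since $1-\theta\ge\sigma/4$, this proves (c). □

For a proper subspace of functionals, the points $t$ with $\tau_t$ in that subspace lie in a hyperplane. So Theorem 9 and Lemma 11(a) give $\dim\tau_t=\min(1,\dim\mathrm{id})$, outside probability $O(\eta/\sigma^2)$. By Lemma 11(c), we even have $\dim\tau_t=\dim\mathrm{id}$ outside such a probability. Since $\dim\mathrm{id}\le d$, Lemma 11(b) forces $\sigma^3/\Gamma^2=O(\eta/\sigma^2)$. This is false for small $\eta$. With Observation 3 as the base of the induction, we obtain

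**Theorem 12.** *For every $d\ge1$, $\gamma_d\le d-1$.*

**Proof of Theorem 1.** Map a point $(x,y)\in\mathbb Z^m\times\mathbb Z$ to the function $h+\langle t,x\rangle-y$. The $k$-sets lying below a hyperplane correspond to the full-dimensional faces of level $k$ in the arrangement. Those lying above are treated symmetrically.

By Cramer's rule, each such face contains a ball of radius $U^{-O(1)}$ within distance $U^{O(1)}$ of the origin. Take the centers of these balls as sites, rescale, and repeat every function five times. This is an instance with $w=1$ and $\delta=U^{-O(1)}$. Apply Theorem 12, noting that $n\le(2U+1)^d$. □

## 6. Higher dimensions: MinSum

Assume now that the points are in general position. In a generic direction, each vertex of the dual arrangement is the lowest point of a full-dimensional face, and the levels of the two differ by at most $d$. So Theorem 1 bounds the number of vertices of each level by $O(n^{d-1}U^\varepsilon)$. It remains to search a level without building the rest of the arrangement.

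Try each coordinate as the vertical one, and try both orientations of the classifier. For one of these choices, an optimal hyperplane has slopes in $[-1,1]$ and intercept in $[-dU,dU]$. By [1, Theorem 8], we may take it to lie in the closure of a face of level $k$, where $k$ is $|R|$ or $|B|$ according to the orientation. Start from a simplex containing this box in its interior.

We use Chazelle's refinement step [3]. Let $\rho\ge2$ be a constant, and consider a simplex that is crossed by $N$ hyperplanes and has $V$ vertices of their arrangement in its interior. In deterministic $O(N)$ time it can be cut into
$$O\big((\rho\log\rho)^{d-1}+(\rho\log\rho/N)^dV\big)$$
simplices, each crossed by at most $N/\rho$ hyperplanes.

At stage $j$ we hold simplices with disjoint interiors, each crossed by at most $n_j=n/\rho^j$ hyperplanes. We keep a simplex only if the number of hyperplanes below it is within $n_j$ of $k$. The kept simplices cover the part of level $k$ inside the initial simplex, and they contain $O(n_jn^{d-1}U^\varepsilon)$ vertices.

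Refine each kept simplex crossed by $N>n_{j+1}$ hyperplanes, using the parameter $\max(2,N/n_{j+1})$. The number $N_j$ of kept simplices satisfies
$$N_{j+1}\le O\big((\rho\log\rho)^{d-1}\big)N_j+O_\rho\big(\rho^{j(d-1)}U^\varepsilon\big).$$
For a large constant $\rho$ this gives $N_j=O(\rho^{j(d-1+\varepsilon)}U^\varepsilon)$. We stop when $n_j=O(1)$, after $O(\sum_jN_jn_j)=O(n^{d-1+\varepsilon}U^\varepsilon)$ time.

With each simplex we maintain the sum of the vertical errors of the points whose duals do not cross it. This sum is an affine function, and it is updated while the list of crossing hyperplanes is scanned. A final simplex splits into $O(1)$ polytopes. On each of them the MinSum error is a nonnegative affine function divided by $\sqrt{1+|t|^2}$. Such a quotient is quasiconcave, so it suffices to evaluate it at the vertices. Adjusting $\varepsilon$ proves Theorem 2. □

Run on the median level, the same algorithm finds a hyperplane minimizing the sum of the distances to all the points. The assumptions and the time bound are those of Theorem 2.

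## 7. Conclusions

For polynomially bounded integer coordinates, the $k$-set exponent is $d-1$ in every fixed dimension. For such points in general position, MinSum can be solved in $O(n^{d-1+\varepsilon})$ time. The proof uses compactness and gives no explicit dependence of the constants on $\varepsilon$.

Our theorems do not cover arbitrary real coordinates. The size of the coordinates enters through (2), which limits the average distortion between successive cells. It would be interesting to remove this restriction.
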